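# A Short Proof of the Doubly Robust Rate for Weighted Targeted Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Park and Chen (2026) state that their spline-corrected estimator of a dose-response curve has $L^2$ error $O_p(n^{-1/3}\sqrt{\log n}+r_1r_2)$, where $r_1$ and $r_2$ are the uniform rates of the outcome model and the balancing weights. We give a short proof of the sharper bound $O_p(n^{-1/3}+r_1r_2)$. It tests the estimating equation against a single spline and uses no matrix inversion, truncation, union bound or sample splitting. Two points in the definition of the estimator must first be settled. The correction must be evaluated at the target dose, and the fit must solve the influence-function score equation, as it does under the original loss when the network has an additive spline intercept. Counterexamples show that neither condition can be dropped, so the theorem is false in its unqualified printed form.

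## 1 Introduction

The *average dose-response function* (ADRF) gives the mean outcome that would be seen if a whole population received the same level of a continuous treatment. Targeted regularization estimates it by adding a spline correction to a fitted outcome model. The aim is double robustness: the errors of the outcome model and of the weights should enter only through their product.

Theorem 1 of Liu, Park and Chen (2026), henceforth LPC, asserts such a guarantee for the Weighted Spline-Expanded Network (WSENet). Their argument follows Nie et al. (2021). It inverts a random Gram matrix, introduces two auxiliary coefficient vectors, and bounds the score one coordinate at a time. It also truncates the noise and controls the approximation bias by a separate concentration argument.

One observation makes these steps unnecessary. B-splines are nonnegative and sum to one. The splines whose coefficient vectors have unit Euclidean length therefore form a class that is bounded by $1$ and has Rademacher complexity at most $n^{-1/2}$, whatever the number of knots. We can thus test the estimating equation against the random direction of the error at the same cost as against a fixed function. What remains is a scalar inequality.

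We make three contributions. First, we prove the doubly robust rate from two short lemmas, citing only textbook facts about splines and Rademacher averages. Second, we remove the logarithm at the number of knots prescribed by LPC. Third, we show that the printed theorem needs the two qualifications above, and that without them $r_1r_2$ must in general be replaced by $r_1$.

## 2 Related Work

**Targeted Regularization.** Shi et al. (2019) introduced the method for binary treatments. The closest predecessor of the LPC theorem is Theorem 2 of Nie et al. (2021), which gives the same rate with inverse conditional densities as weights. Li et al. (2025) and Dan et al. (2026) extend it to other estimands and keep the term $n^{-1/3}\sqrt{\log n}$. Like Nie et al., we bound the Rademacher complexity of products of function classes. We do not need their additional complexity assumption on the sections of the outcome model at fixed doses.

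**Doubly Robust Estimation.** The product form of the remainder for continuous treatments is due to Kennedy et al. (2017). There are two classical ways to solve the score equation: use the weight as a covariate (Bang and Robins, 2005), or fit a weighted regression with an intercept (see Robins et al., 2007). Rodriguez et al. (2026) describe spline versions of both and prove pointwise normality of a projected estimator. Bonvini and Kennedy (2022) obtain oracle $L^2$ rates for pseudo-outcome regression, using sample splitting and local Rademacher complexities. Neither these constructions nor the order $\sqrt{K/n}$ of the stochastic error is new here.

**Least Squares and Rademacher Averages.** Testing normal equations against the error is a standard device in least squares and Galerkin theory. The complexity bound for a Euclidean ball of linear predictors is also standard (Bartlett and Mendelson, 2002). Our simplification comes from combining the two for B-splines, which handles nuisance functions fitted on the same sample with no further work.

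## 3 Problem Setting

We observe i.i.d. copies $(X_i,T_i,Y_i)$, $i\le n$, of covariates $X$, a treatment $T\in[0,1]$ and an outcome $Y$. Let $\mu(x,t)=\mathbb E[Y\mid X=x,T=t]$. As in LPC, we assume stable unit treatment values, ignorability, and positivity in the form $f(t\mid x)\ge c>0$. The ADRF is then $\varphi(t)=\mathbb E\,\mu(X,t)$.

Write $P$ and $P_n$ for the population and sample means. For a function $g(x,t)$, define its covariate averages at dose $t$ by
$$
Mg(t)=\mathbb E\,g(X,t),\qquad M_ng(t)=\frac1n\sum_{i=1}^n g(X_i,t).
$$
The operators $P$, $M$ and $\mathbb E[\,\cdot\mid T]$ integrate over a fresh observation, with fitted functions held fixed. Thus $\varphi=M\mu$. By Bayes' rule, the balancing weight $w(x,t)=f(t)/f(t\mid x)$ satisfies
$$
\mathbb E[wg\mid T]=Mg(T).\tag{1}
$$
We write $\|\cdot\|$ for the norm of $L^2[0,1]$. The positive constants $c$ and $C$, and those hidden in $\lesssim$, do not depend on $n$ and may change from line to line.

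## 4 Methodology

### 4.1 Weighted Targeted Regularization and Its Score Equation

Let $\phi=(\phi_1,\dots,\phi_K)^\top$ be a B-spline basis. Given weights $\hat w$ with $P_n\hat w=1$, LPC fit an outcome model $\hat\mu$ and a spline $\hat\epsilon$ jointly, using the loss
$$
L(\hat\mu,\hat\epsilon)=P_n\big[\hat w\,(Y-\hat\mu-\hat\epsilon\hat w)^2\big].
$$
They report $n^{-1}\sum_i\{\hat\mu(X_i,t)+\hat\epsilon(t)\hat w_i\}$. Here $\hat w_i$ can mean $\hat w(X_i,t)$ or $\hat w(X_i,T_i)$, and their proof uses both meanings. The two readings are the cases $h=\hat w$ and $h=1$ of
$$
\hat\varphi=M_n(\hat\mu+\hat\epsilon h).\tag{2}
$$
The influence-function score equation that belongs to (2) is
$$
P_n\big[\hat w\,\phi\,(Y-\hat\mu-\hat\epsilon h)\big]=0.\tag{3}
$$
It is a first-order condition for each of the following fits.

1. **The original loss, with $h=\hat w$.** The network's spline bias term $B_2\phi(t)$ enters the output additively, as it does when the last layer has no activation, and the fit is stationary in $B_2$. Then $\partial L/\partial B_2=0$ is exactly (3).
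2. **Any outcome model, with $h=\hat w$.** The spline $\hat\epsilon$ minimizes $P_n(Y-\hat\mu-\epsilon\hat w)^2$.
3. **Any outcome model, with $h=1$.** The spline $\hat\epsilon$ minimizes $P_n[\hat w(Y-\hat\mu-\epsilon)^2]$. This version needs the weights only at the sample points.

Equation (3) is implicit in the argument of LPC. Their Lemma 3 compares $\hat\epsilon$ with $\mathbb E[\hat w(Y-\hat\mu)\mid T]/\mathbb E[\hat w^2\mid T]$, which is the population solution of (3) for $h=\hat w$. Stationarity of $L$ in $\epsilon$ alone does not give (3), because it produces an extra factor of $\hat w$.

### 4.2 Theoretical Property of the Estimator

Let $\operatorname{Rad}_n(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}|P_n\sigma g|$, where $P_n\sigma g=n^{-1}\sum_i\sigma_ig(X_i,T_i)$ and the $\sigma_i$ are independent random signs. For uniformly bounded classes, the condition $\operatorname{Rad}_n=O(n^{-1/2})$ is the same with or without the absolute value.

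**Assumption 1:** $Y=\mu(X,T)+\eta$, where $\eta$ is centered, sub-Gaussian and independent of $(X,T)$.

**Assumption 2:** We have $\mu,\hat\mu\in\mathbb U$ and $w,\hat w\in\mathbb Q$, where $\mathbb U$ and $\mathbb Q$ are nonrandom classes, possibly depending on $n$, with Rademacher complexity $O(n^{-1/2})$. Their members, and the first two $t$-derivatives of their members, are bounded by $C$. The weights satisfy $\hat w\ge0$ and $M\hat w\ge c$.

**Assumption 3:** The basis $\phi$ has fixed degree at least one, equally spaced knots, and dimension $K\asymp n^{1/6}$.

These are the assumptions of LPC with the uniform bounds written out. Their proof uses such bounds when it takes supremum norms of the classes, approximates by splines and inverts the weights, and Nie et al. (2021) list them explicitly. Our lower bound is only on $M\hat w$, so individual weights may vanish.

**Theorem 1:** *Let Assumptions 1–3 hold, with $\|\hat\mu-\mu\|_\infty=O_p(r_1)$ and $\|\hat w-w\|_\infty=O_p(r_2)$. Let $h=\hat w$ or $h=1$, and suppose that (3) holds. Then the estimator (2) satisfies*
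$$
\|\hat\varphi-\varphi\|=O_p\big(n^{-1/3}+r_1r_2\big).
$$
*More generally, for any $K=o(\sqrt n)$ the error is $O_p(\kappa_n+r_1r_2)$, where*
$$
\kappa_n=K^{-2}+\sqrt{K\log n/n}.
$$

The functions $\hat\mu$, $\hat w$ and $\hat\epsilon$ may all be fitted on the same sample, and neither $r_1$ nor $r_2$ has to tend to zero. The choice $K\asymp(n/\log n)^{1/5}$ improves the first term to $(\log n/n)^{2/5}$. The proof is in Section A of the supplementary material.

## 5 Counterexamples

The next result describes what holds when one only minimizes $L$.

**Proposition 2:** *Let Assumptions 1–3 hold, and let $\hat\epsilon$ minimize $L(\hat\mu,\cdot)$.*

*(a) For both choices of $h$, $\|\hat\varphi-\varphi\|=O_p(n^{-1/3}+r_1)$.*

*(b) There is an example with $r_2=n^{-1/2}$ and $L(\hat\mu,\hat\epsilon)=0$ in which the estimator with $h=1$ is inconsistent.*

*(c) There is an example with $r_1=n^{-3/10}$ and $r_2=n^{-1/2}$ in which every joint minimizer of $L$ over $\mathbb U$ and the splines has error of exact order $n^{-3/10}$ in probability, for both choices of $h$.*

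Parts (b) and (c) each contradict the printed bound. By (b), freezing the weights at the observed doses can fail even for a perfect fit, so a richer network is no remedy. By (c), evaluating them at the target dose is not enough without (3). Both examples use the true weights, normalized to sum to $n$, which the hypotheses of LPC's theorem allow. The proof is in Section B.

## 6 Conclusion

The doubly robust rate follows from the score equation, the balancing identity (1), and one complexity bound for splines. We have not proved the LPC theorem in its unqualified form, since Proposition 2 refutes it. We have proved a sharper bound for their loss when the network has an additive spline intercept and the weights are evaluated at the target dose. The same bound holds for any outcome model after deleting one factor of $\hat w$ from the loss. As in LPC's theorem, the regularity and rates of the fitted functions are hypotheses. We do not verify them for distance covariance weights or for a particular training algorithm.

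# Supplementary Material

## A Proof of Theorem 1

**Definitions.** A *unit spline* is a function $u=\alpha^\top\phi$ with $|\alpha|_2=1$. A possibly data-dependent function of $(x,t)$ is *admissible* if it lies in a nonrandom class $\mathcal F_n$ that is bounded uniformly in $n$ and has $\operatorname{Rad}_n(\mathcal F_n)=O(n^{-1/2})$. By Assumption 2, $\mu,\hat\mu,w,\hat w$ are admissible. As usual, suprema are taken to be measurable.

We use the following standard facts.

- **B-splines** (DeVore and Lorentz, 1993, Chapter 5). The usual basis, with repeated boundary knots, satisfies $\phi_k\ge0$ and $\sum_k\phi_k=1$. Every unit spline has $\|u\|^2\gtrsim1/K$.
- **Approximation** (de Boor, 1968). If $g$ has a bounded second derivative, some spline $s$ has $\|g-s\|_\infty\lesssim K^{-2}\|g''\|_\infty$.
- **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.1). For any class $\mathcal F$ of integrable functions of an observation, $\mathbb E\sup_{g\in\mathcal F}|(P_n-P)g|\le2\operatorname{Rad}_n(\mathcal F)$.
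- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $A\subset\mathbb R^n$ is bounded and each $F_i$ is $\lambda$-Lipschitz with $F_i(0)=0$, then $\mathbb E\sup_{a\in A}|\sum_i\sigma_iF_i(a_i)|\le2\lambda\,\mathbb E\sup_{a\in A}|\sum_i\sigma_ia_i|$.

**Lemma 1.** *(a) The following are admissible: unit splines; bounded nonrandom functions; functions of $t$ with $|g|,|g'|\le C$; and sums and products of two admissible functions.*

*(b) If $g$ is admissible, then*
$$
(P_n-P)g=O_p(n^{-1/2}),\qquad P_n[\eta g]=O_p\big(\sqrt{\log n/n}\big),\qquad \int_0^1(M_n-M)g\,dt=O_p(n^{-1/2}).
$$

*Proof.* (a) Since $|\phi(t)|_2\le\sum_k\phi_k(t)=1$, unit splines are bounded by $1$, and
$$
\mathbb E\sup_u|P_n\sigma u|=\mathbb E|P_n\sigma\phi|_2\le\big(P|\phi|_2^2/n\big)^{1/2}\le n^{-1/2}.
$$
A nonrandom $g$ likewise has $\mathbb E|P_n\sigma g|\le\|g\|_\infty n^{-1/2}$. If $|g|,|g'|\le C$, then $g(t)=g(0)+\int_0^1g'(z)\mathbf 1\{z<t\}\,dz$ gives
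$$
|P_n\sigma g|\le C|P_n\sigma|+C\int_0^1|P_n\sigma\mathbf 1\{z<T\}|\,dz.
$$
The right side does not depend on $g$ and has mean at most $2Cn^{-1/2}$. Sums are handled by the triangle inequality. Products are handled by contraction, because $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$ and squaring is Lipschitz on bounded intervals.

(b) By Markov's inequality, it suffices to bound expected suprema over the class $\mathcal F_n$ containing $g$. The first claim is symmetrization.

For the second, note that $P[\eta g]=0$. Symmetrize, and apply contraction given the data with $F_i(z)=\eta_iz$. Since the noise is sub-Gaussian and independent of $(X,T)$,
$$
\mathbb E\sup_g|P_n[\eta g]|\le4\,\mathbb E\max_i|\eta_i|\cdot\operatorname{Rad}_n(\mathcal F_n)\lesssim\sqrt{\log n/n}.
$$

For the third, put $\tilde g(x,t)=g(x,t)/f(t\mid x)$. For each fixed $g$,
$$
\int_0^1(M_n-M)g\,dt=\mathbb E\big[(P_n-P)\tilde g\mid X_1,\dots,X_n\big].
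$$
By Jensen's inequality, the expected supremum of the absolute value is at most $\mathbb E\sup_g|(P_n-P)\tilde g|$. This is $O(n^{-1/2})$ by (a) and symmetrization, since $1/f(t\mid x)$ is bounded and nonrandom. ∎

**Lemma 2.** *Let $K=o(\sqrt n)$, and let $v,h$ be admissible with $\mathbb E[vh\mid T]\ge c$. Suppose that the spline $\hat\epsilon$ solves*
$$
P_n[v\phi\,(Y-\hat\mu-\hat\epsilon h)]=0.
$$
*Let $\epsilon_0(t)$ be a possibly random function with $|\epsilon_0|,|\epsilon_0'|,|\epsilon_0''|\le C$, and put $D=\mu-\hat\mu-\epsilon_0h$. If $\|\mathbb E[vD\mid T]\|_\infty=O_p(\beta_n)$, then*
$$
\|\hat\epsilon-\epsilon_0\|=O_p(\kappa_n+\beta_n).
$$

*Proof.* Choose a spline $s$ with $\|s-\epsilon_0\|_\infty\lesssim K^{-2}$. Write $\hat\epsilon-s=\rho u$, where $\rho\ge0$ and $u$ is a unit spline, and put $N=(Pu^2)^{1/2}$. Positivity gives $N\gtrsim\|u\|\gtrsim K^{-1/2}$. Since $n^{-1/2}=o(1/K)$, Lemma 1 shows that, with probability tending to one,
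$$
P_n[vhu^2]\ge cN^2/2,\qquad P_nu^2\le2N^2.\tag{4}
$$
The residual $Y-\hat\mu-\hat\epsilon h$ equals $\eta+D+(\epsilon_0-s)h-\rho uh$. Testing the estimating equation against $u$ therefore gives
$$
\rho\,P_n[vhu^2]=P_n[\eta vu]+(P_n-P)[vuD]+P[vuD]+P_n[vuh(\epsilon_0-s)].
$$
The first two terms on the right are $O_p(\sqrt{\log n/n})$ by Lemma 1. The third is $N\,O_p(\beta_n)$, by conditioning on $T$. The fourth is $N\,O_p(K^{-2})$, by Cauchy–Schwarz and (4). Applying (4) on the left and dividing by $N$, we obtain
$$
\|\hat\epsilon-s\|\lesssim\rho N=O_p\big(\sqrt{K\log n/n}+\beta_n+K^{-2}\big).
$$
Adding $\|s-\epsilon_0\|\lesssim K^{-2}$ finishes the proof. ∎

**Proof of Theorem 1.** We compare $\hat\epsilon$ with the correction that removes the bias exactly. Set
$$
\epsilon_0=\frac{M(\mu-\hat\mu)}{Mh},\qquad \mu_0=\hat\mu+\epsilon_0h,\qquad D=\mu-\mu_0.
$$
By Assumption 2, $\epsilon_0$ and $\mu_0$ are uniformly bounded along with their first two $t$-derivatives, and $\|D\|_\infty\lesssim\|\hat\mu-\mu\|_\infty$. By Lemma 1, $\mu_0$ is admissible. By construction $MD=0$, so $M\mu_0=\varphi$ and
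$$
\hat\varphi-\varphi=(\hat\epsilon-\epsilon_0)\,M_nh+(M_n-M)\mu_0.\tag{5}
$$

*The first term.* By (1), $\mathbb E[wD\mid T]=0$. Hence
$$
\|\mathbb E[\hat wD\mid T]\|_\infty=\|\mathbb E[(\hat w-w)D\mid T]\|_\infty=O_p(r_1r_2).
$$
By (1) and $w\le C$, we also have $\mathbb E[\hat wh\mid T]\ge M(\hat wh)(T)/C$. This is bounded below, because $M\hat w\ge c$ and $M(\hat w^2)\ge(M\hat w)^2$. Lemma 2 with $v=\hat w$, together with $|M_nh|\le C$, shows that the first term of (5) has norm $O_p(\kappa_n+r_1r_2)$.

*The second term.* Let $g=(M_n-M)\mu_0$, and write its $L^2$ projection onto the splines as $\rho u$, with $u$ a unit spline. Since $g''$ is uniformly bounded, $\|g-\rho u\|\lesssim K^{-2}$. By orthogonality and Lemma 1,
$$
\|\rho u\|=\frac{\big|\int_0^1gu\,dt\big|}{\|u\|}\lesssim\sqrt K\,\Big|\int_0^1(M_n-M)(u\mu_0)\,dt\Big|=O_p\big(\sqrt{K/n}\big).
$$

Thus $\|\hat\varphi-\varphi\|=O_p(\kappa_n+r_1r_2)$. When $K\asymp n^{1/6}$, we have $\kappa_n\asymp n^{-1/3}+n^{-5/12}\sqrt{\log n}\asymp n^{-1/3}$. ∎

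## B Proof of Proposition 2

This section is not needed for Theorem 1. A minimizer of $L(\hat\mu,\cdot)$ solves the equation of Lemma 2 with $(v,h)=(\hat w^2,\hat w)$, and $\mathbb E[\hat w^3\mid T]\ge(M\hat w)^3/C$ is bounded below. Every use of Lemma 2 in this section is with that pair.

**Part (a).** Taking $\epsilon_0=0$ gives $\|\hat\epsilon\|=O_p(n^{-1/3}+r_1)$. Also
$$
\|M_n\hat\mu-\varphi\|\le\|\hat\mu-\mu\|_\infty+\|(M_n-M)\mu\|,
$$
and the last term has second moment $O(1/n)$. The claim follows from (2).

**The design for (b) and (c).** Let $X=(S,V)$, where $S$ is a random sign and $V$ is uniform on $[0,1]^4$ and independent of $(S,T)$. Put $b=t-\tfrac12$ and $f(t\mid X)=1+Sb$. Then $T$ is uniform, $w=1/(1+Sb)\in[\tfrac23,2]$, and (1) gives
$$
\mathbb E[w^2\mid T=t]=Mw=\frac1{1-b^2},\qquad
\mathbb E[w^3\mid T=t]=M(w^2)=\frac{1+b^2}{(1-b^2)^2}.\tag{6}
$$
Let $Y(t)=\eta$ for all $t$, so that $\mu=0$ and $\varphi=0$. Take $\hat w=\gamma w$ with $\gamma=1/P_nw=1+O_p(n^{-1/2})$, and let $\mathbb Q=\{\lambda w:\tfrac12\le\lambda\le\tfrac32\}$. Then $\hat w\in[\tfrac13,3]$, $P_n\hat w=1$ and $r_2=n^{-1/2}$. Since $M_nw$ depends on the data only through the sample mean of $S$, we have $M_n\hat w=Mw+O_p(n^{-1/2})$ uniformly in $t$.

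**Part (b).** Let $\eta=0$ and $\mathbb U=\{\lambda w:|\lambda|\le\tfrac32\}$. The pair $\hat\mu=-\hat w$, $\hat\epsilon=1$ has zero loss. With $h=1$,
$$
\hat\varphi=1-M_n\hat w\longrightarrow-\frac{b^2}{1-b^2}
$$
uniformly in probability, and the limit is not $\varphi$.

Noise does not change the conclusion. Every member of $\mathbb U$ can be absorbed into $\epsilon\hat w$, so $\hat\mu=-\hat w$ is still part of a joint minimizer. Lemma 2 with $\epsilon_0=1$ and $D=0$ then gives the same limit in $L^2$.

**Part (c).** Let $\eta$ be standard normal, $a=n^{-3/10}$ and $m=\lceil n^{1/8}\rceil^4\asymp n^{1/2}$. Fix a smooth nonzero function $\psi$, compactly supported in $(0,1)^4$, with $|\psi|\le1$ and $\int\psi=0$. Divide $[0,1]^4$ into $m$ equal cubes, and let $\psi_j$ be $\psi$ with its argument rescaled to the $j$th cube. Then $P\psi_j^2\asymp1/m$. Define
$$
g_\xi=-a+a\sum_{j=1}^m\xi_j\psi_j(V),\qquad \mathbb U=\{0\}\cup\{g_\xi:\xi\in\{\pm1\}^m\}.
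$$
We have $|g_\xi|\le2a$, so $r_1=a$. All first and second derivatives of $g_\xi$ are $O(a\sqrt m)=o(1)$. Moreover,
$$
\operatorname{Rad}_n(\mathbb U)\le an^{-1/2}+a\sum_j(P\psi_j^2/n)^{1/2}\lesssim a\sqrt{m/n}=o(n^{-1/2}).
$$
Hence Assumption 2 holds.

*The minimizer is not $\hat\mu=0$.* Put $Z_j=P_n[\hat w\eta\psi_j]$. Given the covariates and treatments, the $Z_j$ are independent centered normal variables with variances $P_n[\hat w^2\psi_j^2]/n$. By Chernoff's bound, $P_n\psi_j^2\ge P\psi_j^2/2$ for all $j$, except with probability at most $me^{-cn/m}\to0$. On this event all the variances are at least $c/(nm)$. The law of large numbers for the standardized $|Z_j|$ then gives $\sum_j|Z_j|\gtrsim\sqrt{m/n}\asymp n^{-1/4}$ with probability tending to one. Choosing $\xi_j=\operatorname{sign}Z_j$, we obtain, again with probability tending to one,
$$
L(0,0)-L(g_\xi,0)\ge2a\sum_j|Z_j|-2a|P_n[\hat w\eta]|-4a^2\gtrsim n^{-11/20}.
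$$
On the other hand, $n\{L(0,0)-\min_\epsilon L(0,\epsilon)\}$ is the squared length of the projection of $(\hat w(X_i,T_i)^{1/2}\eta_i)_{i\le n}$ onto a space of dimension at most $K$. That space does not depend on the noise, so the squared length has mean at most $3K$. The best fit with $\hat\mu=0$ therefore lowers the loss by only $O_p(K/n)=O_p(n^{-5/6})$. With probability tending to one, every joint minimizer has $\hat\mu=g_\xi$ for some $\xi$.

*The correction leaves a first-order bias.* Take $\epsilon_0=a(1-b^2)/(1+b^2)$. Each $\psi_j(V)$ is centered and independent of $(S,T)$, so (6) gives, for every $\xi$,
$$
\mathbb E[\hat w^2(-g_\xi-\epsilon_0\hat w)\mid T=t]=\frac{a\gamma^2(1-\gamma)}{1-b^2}=O_p(n^{-1/2}),
$$
uniformly in $t$. Lemma 2 yields $\|\hat\epsilon-\epsilon_0\|=O_p(n^{-1/3})$, and Lemma 1 yields $M_n\hat\mu=P_n\hat\mu=-a+O_p(n^{-1/2})$. Substituting in (2), we find that, up to an $L^2$ error of $O_p(n^{-1/3})$,
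$$
\hat\varphi=-\frac{ab^2}{1+b^2}\quad(h=\hat w),\qquad\qquad
\hat\varphi=-\frac{2ab^2}{1+b^2}\quad(h=1).
$$
Both functions have norm of exact order $a=n^{-3/10}$, whereas $n^{-1/3}\sqrt{\log n}+r_1r_2=o(a)$. ∎
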